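# The Exact Limit Performance of Floating Gossip at Every Computing Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Floating Gossip trains machine learning models through opportunistic exchanges among the nodes that cross a region. The existing analysis describes the incorporation of observations by a delay differential equation. It requires stable computing queues, replaces queueing delays by their means, and covers bounded ages only. We determine the incorporation rate in a homogeneously mixing system of $N$ nodes at every computing load, with the actual queues, for ages up to $N^{\kappa}$ with any $\kappa<1/2$. We find the exact threshold for an observation to reach a positive fraction of the nodes, and the joint law of the observations stored at a node. The threshold differs from the stability condition, and observations can spread under arbitrary overload. Inside the stability region, the delay equation can underestimate their growth rate by an unbounded factor.

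## I. Introduction

Direct links between mobile devices make it possible to maintain a model of a place without a server. In Floating Gossip (FG), introduced by Rizzo, Perez Palma, Ajmone Marsan and Mancuso [1], nodes in a Replication Zone (RZ) train model instances on their own observations and merge them with the instances of the nodes they meet. Every merge takes processor time, and a node that leaves loses all it has learned.

The main result of [1, Theorem 1] concerns the density $R(\tau)$ of observations of age $\tau$ in an instance. It states that $R(\tau)=\lambda o(\tau)$, where $\lambda$ is the observation rate and, for a single model,
$$o'(\tau)=\beta\big[(1-a)o(\tau)+a\,o(\tau-d_M)(1-o(\tau-d_M))\big]-\mu o(\tau).\tag{1}$$
Here $\beta$ is the rate of successful exchanges of a node, $a$ is the model availability, $d_M$ is the mean merging delay, and $\mu$ is the departure rate.

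That result assumes that the queues are stable and that almost every recorded observation gets trained. It also treats every delay as equal to its mean. Finally, its error bound is additive and holds over bounded ages, where $o(\tau)$ is itself of order $1/N$. We remove these restrictions. Our contributions are the following.

- We find the exact asymptotics of the incorporation rate, with no condition on the load (Theorem 1). Above an explicit threshold, the rate at large ages is $\lambda\,E[1-\exp(-UVe^{\theta\tau}/N)]$ up to a vanishing *relative* error. The random weight $U$ belongs to the observation, and $V$ belongs to the node.
- For one model and fast exchanges we give a closed equation for $\theta$. Under slow churn, $\theta$ is of order $1$, $\mu^{1/4}$ or $\mu^{1/2}$ when the merging load is below, at or above one. The growth rate of (1) can be smaller than $\theta$ by an unbounded factor (Theorem 2).
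- We find the limit law of the information stored in an instance of finite capacity. It does not concentrate (Theorem 3).

## II. Related Work

FG builds on Gossip Learning [2], and its analysis follows the mean field treatment of gossip in [3]. A later version of [1], of which we have seen only the abstract, also describes a mean field model validated by simulation [4]. Queues at the nodes are known to slow down rumor spreading in static networks [5], [6].

The closest mathematical work is that of Barbour and Reinert [7]. They show that an epidemic started by one case follows a deterministic curve after a random time shift. The shift comes from a forward branching process and the curve from a backward one. We borrow this picture. Related limits appear in [8]–[10], and products of two martingale limits are familiar from first passage percolation [11]. The epidemics in [7], [9] infect each individual at most once and give individuals independent infection histories. In FG, nodes are replaced, and delays come from interacting queues whose load depends on the spread of the models.

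We also use branching random walk martingales [12], interaction graphs [13], generator comparison (as in [14]), and the classical transform method for workloads [15]. The step that takes us beyond bounded ages is a decomposition by the most recent copy through which a node has learned an observation. It shows that relative errors are averaged rather than amplified, both during growth and after saturation.

## III. The Floating Gossip Scheme: System Model

### A. Operation

The RZ has $N$ places, each occupied by one node. There are $M$ models. On entry, a node subscribes to a uniformly chosen set of $W\le M$ of them.

- **Churn.** Each node leaves at rate $\mu>0$. It is replaced by an idle node with no instances and no tasks.
- **Exchanges.** Each pair of nodes meets at rate $g/N$. If both are idle, they *connect*: each takes a copy of its instances for the other, and both become busy. The exchange completes at rate $\nu$, and is aborted if either node leaves. At completion each node draws a *delivery set*, which contains each of its subscribed models independently with probability $S\in(0,1)$. It receives its partner's copies of those models. We allow $\nu=\infty$, meaning instantaneous exchanges.
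- **Observations.** Observations of each model form a Poisson process of rate $\lambda=\eta N$, with $\eta>0$. Each is witnessed by $\Lambda$ uniformly chosen nodes. Witnesses that subscribe to the model record the observation and queue a training task. We write $\ell=\Lambda\eta$.
- **Computing.** A node *holds* a model once it has recorded an observation of it or received a copy. A copy received by a non-holder is adopted at once. Any other copy creates a merging task. One server handles merging tasks, of length $T_M$, and training tasks, of length $T_T$. Each class is FIFO, and merging has non-preemptive priority. A completed task adds its observations to the local training set.

The finite system has a unique steady state, because from time to time all nodes are replaced before anything else happens. We work in that steady state.

### B. Some definitions

By symmetry we study model 1.

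**Definition 1.** *The incorporation rate $R_N(\tau)$ is the mean density of observations of age $\tau$ in the training set of a given node, conditional on that node holding the model.*

To follow particular observations, we insert finitely many extra observations of model 1 at fixed nonnegative times and *tag* some of them. Unless stated otherwise there is just one, tagged and inserted at time 0.

**Definition 2.** *A node is a carrier if its training set contains a tagged observation. It is exposed if it has recorded a tagged observation or has connected to a carrier. Its label is $(H,\iota)$, where $H$ is the set of models it holds and $\iota\in\{0,1\}$ indicates whether it is a carrier.*

The Mecke formula [16, Ch. 4] states that the mean of a sum over $n$-tuples of distinct Poisson points is the integral, against the intensity, of the mean obtained by inserting $n$ points. Hence
$$R_N(\tau)=\lambda\,\frac{P(\text{a given node is a carrier at time }\tau)}{P(\text{a given node holds model 1 in steady state})}.\tag{2}$$

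**Definition 3.** *The record of a node lists its entry time, its subscriptions, and all its later events with their times: observations recorded, connections with the partner's label, and ends of exchanges with their outcome. The plain record is obtained by erasing the tags and the bits $\iota$.*

The record determines the label. The plain record determines the queues.

### C. Modeling assumptions

All parameters other than $N$ and $\lambda$ are fixed as $N\to\infty$. Homogeneous mixing, exponential clocks, the scaling of $\lambda$, and the rule that recording makes a node a holder are the conventions behind the drift equations of [1]. We treat $S$ and $T_S=1/\nu$ as parameters. In [1] they are computed from the contact durations and the availability, and then enter Theorem 1 as constants. As in that theorem, copies are not screened for redundancy. Observation lifetime and model capacity are introduced in Section V.

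## IV. Performance Analysis of Floating Gossip

### A. Derivation of the incorporation rate

The *one-node model* is a single place driven by a deterministic input $(x_\zeta(s))$, indexed by labels $\zeta$. When idle, the node connects to a partner of label $\zeta$ at rate $gx_\zeta(s)$. An exchange completes at rate $\nu$ and is aborted by the partner at rate $\mu$. The node records observations at rate $\ell$ per subscribed model, and is replaced at rate $\mu$. Replacement gives this model a steady state at every load.

Let $f\in(0,1]$ solve $gf^2=(\nu+2\mu)(1-f)$, with $f=1$ if $\nu=\infty$. Under a constant input of total mass $f$, the node is idle with probability $f$, and its stationary law is continuous in the input. By Brouwer's theorem there is an input $(x_H)$, with all bits zero, such that
$$x_H=P(\text{the node is idle and holds exactly }H).$$
We call the resulting law the *equilibrium*. Recording alone can produce any held set, so $x_H>0$ whenever $|H|\le W$.

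**Lemma 1.** *Let $\omega_i(t)$ be the record at place $i$. For every $p\ge1$ there is $C_p$ such that, for all $t$ and all measurable functions $F$ of the plain record with values in $[0,1]$,*
$$\Big\|\frac1N\sum_iF(\omega_i(t))-E_{\rm eq}F\Big\|_p\le C_pN^{-1/2}.$$

The proof is in Appendix B. The lemma also shows that the equilibrium is unique.

Let $\mathcal H=\{H:1\in H,\ |H|\le W\}$. A node is of *class* $H\in\mathcal H$ if it is idle and holds exactly $H$. It is of class $\bullet$ if it holds model 1, whether idle or not. The equilibrium probability of class $\bullet$ is denoted $x_\bullet$, and corresponds to $wa$ in [1]. The letter $B$ ranges over $\mathcal H\cup\{\bullet\}$. Put
$$Y_B(t)=\frac{\#\{\text{carriers of class }B\text{ at time }t\}}{Nx_B}.$$
Thus $Y_\bullet$ is the availability of the tagged observation. By (2) and Lemma 1, $R_N(\tau)=(1+o(1))\lambda EY_\bullet(\tau)$, uniformly in $\tau$.

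**The weight of a node.** Condition an equilibrium node on class $B$. List the copies of model 1 that it has *absorbed*, that is, adopted or finished merging. Let $D_k$ be the time since the $k$-th copy was taken, and let $H_k$ be the class of its sender.

Let $m_{BH}(d)$ be the mean density of the $D_k$ with $H_k=H$. Then $m_{BH}(d)\le Ce^{-\mu d}$. Put $\hat m_{BH}(\theta)=\int_0^\infty e^{-\theta t}m_{BH}(t)\,dt$. These numbers are positive, since a node can adopt model 1 alone from any sender and obtain its other models by recording.

**Definition 4.** *The reproduction number $\mathcal R$ is the spectral radius of the $\mathcal H\times\mathcal H$ matrix $\hat m(0)$. If $\mathcal R>1$, the growth rate $\theta>0$ is the unique number for which $\hat m(\theta)$ has spectral radius one. Otherwise we set $\theta=0$.*

Suppose $\mathcal R>1$. Choose $v_B>0$ with $v_B=\sum_H\hat m_{BH}(\theta)v_H$. Grow a branching process in which an individual of class $B$ has children $(D_k,H_k)$. Sum $e^{-\theta\cdot\text{total delay}}v_{\text{class}}$ over generation $n$.

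These sums form a martingale. The number of children has a geometric tail, so the $n$-th increment has variance $O(\|\hat m(2\theta)^n\|)$, which is summable. The $L^2$ limits $V_B$ satisfy $EV_B=v_B$ and
$$V_B\overset{d}{=}\sum_ke^{-\theta D_k}V^{(k)}_{H_k},$$
with conditionally independent copies on the right.

Write $V=V_\bullet$ and $\varphi_B(x)=1-Ee^{-xV_B}$. Then $\varphi_B$ is increasing and concave, $\varphi_B'(0)=v_B$, and $\varphi_B(x)\asymp\min(1,x)$. For each $u>0$, the *wave* $y_B(t)=\varphi_B(ue^{\theta t}/N)$ solves
$$1-y_B(t)=E_B\prod_k\big(1-y_{H_k}(t-D_k)\big).\tag{3}$$
This equation takes the place of (1).

**The weight of an observation.** The *forward tree* is the following version of FG. The observation is witnessed by $\Lambda$ fresh places. Every place in the tree meets, at rate $g$, a fresh place, which joins the tree. Fresh places have independent equilibrium records. A place that is busy when it joins ends its exchange as in the one-node model. All other rules are unchanged.

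Let $y^\infty_B(t)$ be the number of carriers of class $B$ in the tree, divided by $x_B$.

**Lemma 2.** *Let $x_B\varsigma_B(t)$ be the mean number of witnesses that are carriers of class $B$ at time $t$. Then $Ey^\infty=\varsigma+m*Ey^\infty$. If $\mathcal R>1$, there is a random variable $U\ge0$ with $0<EU<\infty$ such that $e^{-\theta t}y^\infty_B(t)\to v_BU$ in $L^1$. Almost surely on $\{U=0\}$, the tree eventually has no exposed node.*

The proof is in Appendix C. We take $U$ and $V$ to be independent.

**Theorem 1.** *Fix $0<\kappa<1/2$ and any values of the parameters, and let $N\to\infty$.*

*(a) $R_N(\tau)\to\eta\,Ey^\infty_\bullet(\tau)$, uniformly over bounded ages.*

*(b) If $\mathcal R\le1$, then $R_N(\tau)=O(1)$ uniformly for $\tau\le N^\kappa$.*

*(c) If $\mathcal R>1$ and $\tau=\tau_N\to\infty$ with $\tau\le N^\kappa$, then*
$$R_N(\tau)=(1+o(1))\,\lambda\,E\Big[1-\exp\big(-UVe^{\theta\tau}/N\big)\Big].\tag{4}$$
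*Moreover, with $\chi=e^{\theta\tau}/N$, the system can be coupled with the forward tree so that*
$$E\big|Y_\bullet(\tau)-\varphi_\bullet(U\chi)\big|=o(\min(1,\chi)).\tag{5}$$

*(d) Let $\mathcal R>1$, and consider $n$ inserted observations of ages $\theta^{-1}\log N+s_j$, with the $s_j$ fixed. The indicators that a given holder has incorporated them converge jointly in law. Given $V$ and independent copies $U_1,\dots,U_n$ of $U$, the limits are independent, with means $1-\exp(-U_jVe^{\theta s_j})$.*

The proof is in Appendix D.

Thus $\mathcal R=1$ is the exact threshold. At or below it, the mean number of nodes that store an observation stays bounded. Above it, the incorporation rate becomes of order $N$ around age $\theta^{-1}\log N$, and then settles at $\lambda P(U>0)P(V>0)$.

### B. Growth rate and computing load

In this subsection $M=W=1$ and $\nu=\infty$. Put $\beta=gS$, $a=x_\bullet$ and $r=\beta a$. Copies reach an equilibrium node at rate $r$, and $a\in(0,1)$ solves $(1-a)(r+\ell)=\mu a$. Define
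$$\Psi(z)=z-r(1-e^{-zT_M})-\mu .$$
Let $z_1$ and $z_2$ be the positive zeros of $\Psi(z)$ and of $\Psi(z)-\ell(1-e^{-zT_T})$. Both are unique by convexity.

**Lemma 3.** *Let*
$$p_0=\frac{(1-a)(r+\ell e^{-z_2T_T})}{z_2},\qquad \sigma=\frac{\mu a-z_1p_0}{1-e^{-z_1T_T}},$$
$$Q(z)=\frac{zp_0+\sigma(1-e^{-zT_T})-\mu a}{\Psi(z)},$$
*with $Q$ extended continuously at $z_1$. Then, for $z\ge\mu$,*
$$\hat m(z-\mu)=\frac\beta z\Big(1-a+e^{-zT_M}Q(z)\Big).\tag{6}$$
*A recorded observation is trained with probability $\sigma e^{-\mu T_T}/\ell$.*

*Proof.* Let $\mathcal V$ be the residual time of the task in service plus the queued merging work. Define $Q(z)=E[e^{-z\mathcal V};\text{holder}]$. Let $p_0$ be the probability of being a holder with an empty server, and let $\sigma$ be the rate at which training tasks start.

A copy is absorbed at once by a non-holder, and after time $\mathcal V+T_M$ by a holder. The node stays for a further time $t$ with probability $e^{-\mu t}$. This gives (6). The last claim follows from the definition of $\sigma$.

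Training starts only when $\mathcal V=0$, and new holders appear at rate $\mu a$. Stationarity of $e^{-z\mathcal V}\mathbf 1_{\rm holder}$ therefore gives
$$0=z(Q-p_0)-r(1-e^{-zT_M})Q-\sigma(1-e^{-zT_T})-\mu Q+\mu a .$$
This is the formula for $Q$, and at $z=z_1$ it gives the formula for $\sigma$. The same balance for the transform $\tilde Q$ of the total workload reads
$$\tilde Q(z)\big[\Psi(z)-\ell(1-e^{-zT_T})\big]=zp_0-(1-a)(r+\ell e^{-zT_T}).$$
Setting $z=z_2$ gives $p_0$. ∎

Let $\rho=\beta T_M$, which is the merging load in the limit of slow churn. Let $\tilde\theta$ be the growth rate of the linearization of (1), with $d_M$ as in [1, Lemma 3].

**Theorem 2.** *Let $\mu\to0$ with the other parameters fixed. For every $\rho>0$ we eventually have $\mathcal R>1$, and*
$$\theta T_M\asymp1\ \ (\rho<1),\qquad \theta T_M\sim(2\mu T_M)^{1/4}\ \ (\rho=1),\qquad \theta T_M\sim\sqrt{\frac{\rho\,\mu T_M}{\rho-1}}\ \ (\rho>1).$$
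*If first $\mu\to0$ and then $\rho\uparrow1$, with $T_M,T_T$ fixed and $\ell T_T<1-\rho$, then*
$$\theta T_M\sim\sqrt{2(1-\rho)},\qquad \tilde\theta T_M=O\Big((1-\rho)\log\frac1{1-\rho}\Big).$$

The proof is in Appendix E.

The stability condition of [1] holds in the last regime, and yet $\theta/\tilde\theta\to\infty$. For $\rho>1$, observations spread through newcomers, whose queues are still short. Overload does starve training: the proof shows that $\sigma=O(\mu)$. The plateau of $R_N/\lambda$ is then small, but it is positive and independent of $N$.

## V. Stored Information and Learning Capacity

We now let observations expire at age $\tau_l$, and let a full instance drop its oldest observations. These rules affect only the contents of training sets.

**Theorem 3.** *Let $\mathcal R>1$ and $\tau_l=\theta^{-1}\log N+s$. Let an instance hold at most $c\lambda$ observations, where $c\in(0,\infty]$. Put*
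$$\psi(x)=1-Ee^{-xU},\qquad I=\int_{-\infty}^s\psi(Ve^{\theta t})\,dt .$$
*The size of a given holder's training set, divided by $\lambda$, converges in law to $\min(c,I)$, and its mean converges to $E\min(c,I)$.*

*Proof.* The $K$ newest elements of a union lie among the $K$ newest elements of its parts. The stored set therefore consists of the newest unexpired elements of the unrestricted training set. So it suffices to treat $c=\infty$.

Count the stored observations with ages in $[\theta^{-1}\log N-L,\tau_l]$. By the Mecke formula, Theorem 1(d) and bounded convergence, the $n$-th factorial moment of this count, divided by $\lambda^n$, tends to
$$E\Big(\int_{-L}^s\psi(Ve^{\theta t})\,dt\Big)^n .$$
The integral is a bounded random variable, so the method of moments applies.

By (12) in Appendix D, the younger observations have mean number at most $C\lambda e^{-\theta L}$. The omitted part of $I$ has mean at most $Ce^{-\theta L}$. Let $L\to\infty$. ∎

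The learning capacity of [1] maximizes the ratio of the information stored at a node to the total observation rate $M\lambda$. By Theorem 3 this ratio tends to $x_\bullet E\min(c,I)$. The expression in [1, Lemma 4] has the form $x_\bullet\min(c,EI)$. It is strictly larger whenever $c\le EI$, because a holder has absorbed no copy with positive probability, so that $P(I=0)>0$.

## VI. Numerical Evaluation

We compare the two growth rates for $\rho<1$, letting $\mu\to0$ and then $\ell\to0$. Since $\sigma\le\ell$, Appendix E gives $p_0\to1-\rho$. The characteristic equations become
$$\theta T_M=\rho-\rho^2e^{-\theta T_M},\qquad \tilde\theta T_M=\rho\exp\Big(-\tilde\theta T_M\Big(1+\frac{\rho}{2(1-\rho)}\Big)\Big).$$
Their roots are as follows.

| Merging load $\rho$ | 0.5 | 0.9 | 0.99 | 0.999 |
|---|---|---|---|---|
| Exact rate $\theta T_M$ | 0.318 | 0.300 | 0.125 | 0.043 |
| Rate $\tilde\theta T_M$ of (1) | 0.313 | 0.240 | 0.057 | 0.009 |

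The mean delay gives a good growth rate at moderate load. Near saturation it does not, because growth is driven by the copies that happen to wait least.

## VII. Conclusions

We have determined the incorporation rate of FG, its threshold, and the law of the stored information, at every computing load. In the one-model case, saturation of the merging queue changes the scaling of the growth rate but does not stop dissemination. Spatially correlated mobility, screening of redundant copies, and ages of order $\sqrt N$ or more remain outside our results.

## Appendix

Constants $C$ may depend on the parameters, on $\kappa$ and on the insertion times. They do not depend on $N$ or $t$.

### A. A comparison identity

Fix a time $t$, a deterministic input $x(\cdot)$, and a measurable function $F$ of the record with values in $[0,1]$. In the one-node model, let $G_s(\omega)$ be the mean of $F$ at time $t$, given record $\omega$ at time $s\le t$. Two copies of the model can share their replacement clock and agree after it rings. Hence
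$$|G_s(\omega)-G_s(\omega')|\le e^{-\mu(t-s)}.\tag{7}$$

Write $\omega\oplus\zeta$ for $\omega$ extended by a connection to label $\zeta$ at time $s$. When $\nu=\infty$, the value $G_s(\omega\oplus\zeta)$ is averaged over the delivery set. Let $X_\zeta(s)$ be the fraction of all nodes that are idle with label $\zeta$. Put $X_H=X_{(H,0)}+X_{(H,1)}$, and let $\zeta_i$ be the label of node $i$. Then
$$\begin{aligned}\sum_iF(\omega_i(t))={}&NE^xF+\mathcal M+J\\&+g\int_{-\infty}^t\sum_{i\text{ idle}}\sum_\zeta\Big(X_\zeta-x_\zeta-\frac{\mathbf 1_{\zeta=\zeta_i}}N\Big)\big(G_s(\omega_i\oplus\zeta)-G_s(\omega_i)\big)\,ds .\end{aligned}\tag{8}$$
Here $\mathcal M$ is the compensated sum of the ordinary jumps of $\sum_iG_s(\omega_i(s))$. The term $J$ collects the jumps at the insertions, so $|J|\le Ce^{-\mu t}\mathbf 1_{t\ge0}$.

To prove (8), note that $G_s$ solves the backward equation of the one-node model. A place in the finite system has the same jump rates as that model, except for the connection rates displayed in (8). Apply Dynkin's formula at each place and sum. Then let the initial time tend to $-\infty$, using (7).

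An event changes at most $\max(2,\Lambda)$ records, and events occur at rate $O(N)$. By (7), the martingale has bounded jumps and predictable variation $O(N)$. A martingale with jumps at most $K$ and predictable variation at most $b$ satisfies
$$P(|\mathcal M|\ge x)\le2\exp\big(-x^2/(2b+2Kx)\big)$$
(see [17]). Thus $\|\mathcal M\|_p\le C_p\sqrt N$.

### B. Proof of Lemma 1

Call a quantity *negligible* if its $L^p$ norm is $O(N^{-1/2})$ for each $p$, uniformly in time.

**Idle nodes.** Let $f_N$ be the idle fraction and put $\Delta=f_N-f$. If $\nu=\infty$, then $\Delta=0$. Otherwise $f_N$ is a stationary Markov chain with jumps $\pm2/N$ at rate $O(N)$. Its drift is
$$-gf_N(f_N-1/N)+(\nu+2\mu)(1-f_N)=-\big(\nu+2\mu+g(f_N+f)\big)\Delta+O(1/N).$$
For even $p$, applying the generator to $\Delta^p$ gives $E\Delta^p\le C_pN^{-1}(E\Delta^{p-2}+N^{2-p})$. By induction, $\Delta$ is negligible.

From now on use (8) with the equilibrium input. Let $F$ indicate that the node is idle with subscription set $\mathcal S$. Then $G_s(\omega\oplus\zeta)$ does not depend on $\zeta$, so the integral in (8) is controlled by $|\Delta|+1/N$. The fraction of such nodes therefore differs negligibly from its equilibrium value $f_{\mathcal S}$.

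**Held sets.** For a set $\Gamma$ of models put
$$A_\Gamma=\sum_{H\cap\Gamma\ne\emptyset}X_H,\qquad a_\Gamma=\sum_{H\cap\Gamma\ne\emptyset}x_H,\qquad e_*=\sup_t\max_{\Gamma\ne\emptyset}\frac{\|A_\Gamma(t)-a_\Gamma\|_p}{a_\Gamma}<\infty .$$
Let $F$ indicate that the node is idle and holds a model in $\Gamma$. Bits play no role here. We have
$$G_s(\omega\oplus H)-G_s(\omega\oplus\emptyset)=\mathbf 1\{\omega\text{ holds nothing in }\Gamma\}\sum_{\mathcal D}q(t-s,\mathcal S(\omega),\mathcal D)\,\mathbf 1_{H\cap\mathcal D\cap\Gamma\ne\emptyset}.$$
Here $q(t-s,\mathcal S,\mathcal D)\le e^{-\mu(t-s)}$ is the probability that all of the following occur:

- the exchange completes with delivery set $\mathcal D$;
- the node is still present and is idle at time $t$;
- during $(s,t]$ it records no observation of a model in $\Gamma$, and no later exchange delivers such a model.

Insert this in (8). The terms $G_s(\omega\oplus\emptyset)-G_s(\omega)$ are multiplied by $\Delta-1/N$, so they contribute negligibly. The remaining sum over $H$ produces $A_{\mathcal D\cap\Gamma}-a_{\mathcal D\cap\Gamma}+O(1/N)$. Take absolute values, drop the first indicator, and use the estimate for $f_{\mathcal S}$. This gives
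$$\|A_\Gamma(t)-a_\Gamma\|_p\le e_*\int_0^\infty g\sum_{\mathcal S,\mathcal D}f_{\mathcal S}\,q(s,\mathcal S,\mathcal D)\,a_{\mathcal D\cap\Gamma}\,ds+C_pN^{-1/2}.$$

The integral is the equilibrium probability that the node is idle, has received a model in $\Gamma$, and has recorded nothing for $\Gamma$ since the last such exchange began. This is strictly less than $a_\Gamma$, because an idle node may hold a model in $\Gamma$ through recording alone. Hence $e_*=O(N^{-1/2})$.

By inclusion–exclusion, each $X_H-x_H$ is negligible. For a general $F$, the lemma now follows from (7) and (8). ∎

### C. Proof of Lemma 2

Let $\varrho=\sum_{j\ge1}m^{*j}$, a matrix indexed by $\mathcal H$. We use the Markov renewal theorem [18, Sec. VII.4] in the following form. Suppose that the tilted kernel $e^{-\theta t}m(t)$ has a positive mass matrix of spectral radius one and finite first moments. Then, for directly Riemann integrable $e^{-\theta t}h(t)$,
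$$e^{-\theta t}(h+\varrho*h)(t)\to v\,l^{\top}\int_0^\infty e^{-\theta s}h(s)\,ds,$$
where $v$ and $l$ are suitably normalized positive right and left eigenvectors.

Apply this to $h=m*m$, which is continuous and decays exponentially. Since $\varrho=m+h+\varrho*h$, we obtain $e^{-\theta t}\varrho(t)\to vl^\top$ when $\mathcal R\ge1$. When $\mathcal R<1$, the function $\varrho$ is integrable, so $\varrho=m+\varrho*m$ is bounded. In all cases
$$\varrho(t)\le Ce^{\theta t}.\tag{9}$$

Let $F$ indicate a carrier of class $B$, and define $G_s$ with the equilibrium input. Then $G_s$ vanishes on unexposed records. In the tree, exposed nodes evolve at the one-node rates. Each carrier of class $H$ meets fresh places at rate $g$, and by the definition of $m$,
$$g\,x_H\,E_{\rm eq}\big[\mathbf 1_{\rm idle}\,G_s(\omega\oplus(H,1))\big]=x_B\,m_{BH}(t-s).$$
Dynkin's formula for the sum of $G_s$ over the tree therefore gives
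$$y^\infty=m*y^\infty+\xi,\qquad \xi_B(t)=\varsigma_B(t)+\text{a centered term}.$$
Taking means proves the first claim.

Since $\varsigma(t)\le Ce^{-\mu t}$, (9) gives $Ey^\infty(t)\le Ce^{\theta t}$. The same bound follows for the mean number of exposed nodes. The centered term consists of a bounded initial contribution and a martingale. The jumps of that martingale are at most $2e^{-\mu(t-s)}$, and their rate is at most $C$ times the number of exposed nodes. Hence $E|\xi(t)|\le Ce^{\theta t/2}$.

Let $\mathcal R>1$. On $\mathcal H$ we have $y^\infty=\xi+\varrho*\xi$. Dominated convergence gives the claimed $L^1$ limit, with
$$U=\int_0^\infty e^{-\theta s}\,l^\top\xi(s)\,ds .$$
One more convolution gives the limit for class $\bullet$. Also $EU>0$, because $E\xi=\varsigma$ and a witness is trained with positive probability.

Finally, suppose that a carrier of class $H\in\mathcal H$ meets a fresh place. Given the past, the subtree of that place has a law depending only on $H$. The argument above gives this subtree a limit of positive mean. So at each such meeting the conditional probability of $\{U>0\}$ is at least a fixed positive constant.

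By Lévy's zero–one law, $U>0$ almost surely if there are infinitely many such meetings. Otherwise only finitely many nodes are ever exposed, and they all leave. ∎

### D. Derivation of Theorem 1

Fix $\kappa'\in(\kappa,1/2)$ and put $\varepsilon=N^{-\kappa'}$. If $\Delta$ is any of the deviations in Lemma 1, then $P(|\Delta|>\varepsilon)\le CN^{-3}$. Hence, for every random variable $X$ with values in $[0,1]$,
$$E[X|\Delta|]\le\varepsilon EX+CN^{-3}.\tag{10}$$
Let $Z(t)$ be the number of exposed nodes.

**Step 1: the basic inequality.** Let $y$ be either zero or a wave, and put $\bar y(t)=\max_Hy_H(t)$, a nondecreasing function. Use the input
$$x_{(H,1)}(s)=x_Hy_H(s),\qquad x_{(H,0)}(s)=x_H(1-y_H(s)),$$
with $y_H=0$ for $H\notin\mathcal H$. Under this input the plain record is in equilibrium, and the bits are conditionally independent. Let $F$ indicate a carrier of class $B$ at time $t\ge0$. By (3), $E^xF=x_By_B(t)$.

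An unexposed node must connect to a carrier in order to become one. So for two unexposed records, (7) improves to
$$|G_s(\omega)-G_s(\omega')|\le g(t-s)\,\bar y(t)\,e^{-\mu(t-s)}.\tag{7'}$$

Put $\delta_H(\omega)=G_s(\omega\oplus(H,1))-G_s(\omega\oplus(H,0))$. Apart from the $1/N$ correction, the sum over $\zeta$ in (8) equals
$$\sum_H(X_H-x_H)\big(G_s(\omega\oplus(H,0))-G_s(\omega)\big)+\sum_{H\in\mathcal H}x_H\big(Y_H(s)-y_H(s)\big)\delta_H(\omega).$$
Sum over nodes and use (7) and (7'). The first sum and the $1/N$ correction together contribute at most
$$C\Big(\sum_H|X_H-x_H|+\frac1N\Big)b_s,\qquad b_s=e^{-\mu(t-s)}\big(Z(s)+N(t-s)\bar y(t)\big).$$
Changes of exposed records and connections to carriers have total rate $O(Z(s))$. All other changes obey (7'). Therefore $E\mathcal M^2\le C\int_{-\infty}^t Eb_s\,ds$.

The number $\delta_H(\omega)$ is the probability that, at time $t$, the node is still present, is of class $B$, has absorbed the copy taken at time $s$, and is a carrier for no other reason. Weaken the last condition to the following one: *the node has absorbed no copy taken from a carrier after time $s$.* Call the resulting probability $\bar\delta_H(\omega)$.

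Then $0\le\delta_H\le\bar\delta_H\le e^{-\mu(t-s)}$. Moreover, $\bar\delta_H$ depends only on the plain record, so Lemma 1 applies to $e^{\mu(t-s)}\mathbf 1_{\rm idle}\bar\delta_H$. Define
$$k_{BH}(t,s)=g\,\frac{x_H}{x_B}\,E_{\rm eq}[\mathbf 1_{\rm idle}\bar\delta_H]\le Ce^{-\mu(t-s)}.$$
If $y=0$, then $k_{BH}(t,s)=m_{BH}(t-s)$.

In the one-node model, a carrier has exactly one most recently taken copy among those it has absorbed from carriers. Decomposing according to that copy gives
$$\sum_H\int_{-\infty}^tk_{BH}(t,s)\,y_H(s)\,ds=y_B(t).$$

Put $\Xi(t)=\bar y(t)+N^{-1}\int_0^te^{-\mu(t-s)}EZ(s)\,ds$. Note that $|Y_H(s)-y_H(s)|\le CZ(s)/N+\bar y(t)$. Collecting the estimates and using (10), we obtain
$$\Big|Y_B(t)-y_B(t)-\frac{\mathcal M}{Nx_B}\Big|\le\sum_H\int_{-\infty}^tk_{BH}(t,s)\,|Y_H(s)-y_H(s)|\,ds+\mathcal E,\tag{11}$$
where $\mathcal E\ge0$ and
$$E\mathcal M=0,\qquad E\mathcal M^2\le CN\,\Xi(t),\qquad E\mathcal E\le C\big(\varepsilon\,\Xi(t)+e^{-\mu t}/N+N^{-3}\big).$$

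**Step 2: first moments.** Let $z_*=1+\sup_{0\le t\le N^\kappa}e^{-\theta t}EZ(t)$, which is finite. Take $y=0$ in (11) and take means. On $[0,N^\kappa]$,
$$EY\le m*EY+\frac CN\big(e^{-\mu t}+\varepsilon z_*e^{\theta t}\big).$$
Iterating and using (9) gives $Ne^{-\theta t}EY_B(t)\le C(1+\varepsilon N^\kappa z_*)$. Also,
$$EZ(t)\le Ce^{-\mu t}+gN\int_0^te^{-\mu(t-s)}\sum_HEY_H(s)\,ds .$$
Hence $z_*\le C(1+\varepsilon N^\kappa z_*)$. Since $\varepsilon N^\kappa\to0$, we conclude that
$$EZ(t)\le Ce^{\theta t},\qquad EY_B(t)\le Ce^{\theta t}/N\qquad(0\le t\le N^\kappa).\tag{12}$$
With $\theta=0$, this proves (b).

**Step 3: bounded ages.** Build the finite system from independent Poisson clocks. Let the *cluster* consist of the places that witness an inserted observation and, recursively, all places that meet a member, whether or not a connection results. The cluster contains all exposed nodes. Its size $n_T$ at time $T$ is dominated by a Yule process of rate $g$.

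Fix $T$. With probability $1-o(1)$ no place is reached twice by time $T$. The genealogy of the cluster converges in total variation to that of independent forward trees, one for each insertion.

Condition on this genealogy, including the identities of the members. This reveals the clock of a pair only at times when one of its places is already a member. The remaining rates are as follows.

- Before it joins, an idle future member connects only to unexposed partners. Those with held set $H$ arrive at rate $gX_H(s)+O(n_T/N)$.
- All rates other than connection rates are those of the one-node model, before and after joining.
- Unprescribed meetings between two of the $n_T$ places, and ordinary observations shared by two of them, have total rate $O(n_T^2/N)$.

By Lemma 1, $\int_{-L}^T|X_H-x_H|\,ds\to0$ in probability for each fixed $L$. So, with probability $1-o(1)$, we can couple all these places as follows. From its first replacement after time $-L$, each follows an independent one-node model until it joins, and follows the tree afterwards. All these first replacements precede time 0, except with probability at most $e^{-\mu L}En_T$.

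Let $N\to\infty$ and then $L\to\infty$, and diagonalize in $T$. This gives a coupling in which, for each $T$, the exposed nodes and their records agree with those of the trees on $[0,T]$ with probability $1-o(1)$.

The Yule bound gives uniform integrability. Hence $NY_B(s)-y^\infty_B(s)\to0$ in $L^1$, uniformly for bounded $s$. This proves (a).

**Step 4: relative errors are averaged.** Let $\mathcal R>1$. If $y$ is the wave with parameter $u$, put $\gamma=y$. If $y=0$, put $\gamma_B(t)=v_Be^{\theta t}/N$. In both cases
$$p_{BH}(t,s)=k_{BH}(t,s)\,\gamma_H(s)/\gamma_B(t)$$
is a probability density in $(H,s)$. It is bounded by $Ce^{-\mu(t-s)}$. This constant does not depend on $u$, because $\varphi_B(x)\asymp\min(1,x)$.

For $0\le t\le N^\kappa$, the bound (12) and $Z\le N$ give $\Xi(t)\le C_u\gamma_B(t)$. Also $N\gamma_B(t)\ge\min(N,e^{\theta t})/C_u$.

Let $A$ be an event determined by $U$, and put
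$$e_B(t)=E\big[\mathbf 1_A|Y_B(t)-y_B(t)|\big]/\gamma_B(t).$$
By (12), this is at most $C_u$ on $(-\infty,N^\kappa]$. Multiply (11) by $\mathbf 1_A$, and bound $E[\mathbf 1_A|\mathcal M|]$ by $\|\mathcal M\|_2$. This step does not require $A$ to be adapted. For $0\le t\le N^\kappa$ we get
$$e_B(t)\le\sum_H\int_{-\infty}^tp_{BH}(t,s)\,e_H(s)\,ds+C_u\big(\varepsilon+e^{-\theta t/2}\big).$$

Regard $p$ as the kernel of a Markov chain moving backward in time. Its density is bounded, so each step exceeds a fixed positive length with conditional probability at least $1/2$. The mean number of visits to any unit interval is therefore at most $C$.

Run the chain from time $t\ge T$ until it first falls below $T$. Its final position has density at most $Ce^{-\mu(T-s)}$. Iterating the last inequality gives, for $0\le T\le t\le N^\kappa$,
$$e_B(t)\le C\sum_H\int_{-\infty}^Te^{-\mu(T-s)}e_H(s)\,ds+C_u\big(\varepsilon N^\kappa+e^{-\theta T/2}\big).$$

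Take $t=\tau_N$. Let $N\to\infty$, using Step 3 and, for a wave, $Ny_H(s)\to uv_He^{\theta s}$. Then let $T\to\infty$, using Lemma 2. The result is
$$\limsup_Ne_\bullet(\tau_N)\le\begin{cases}C\,E\big[\mathbf 1_A|U/u-1|\big]&\text{if }y\text{ is a wave},\\ C\,E[\mathbf 1_AU]&\text{if }y=0.\end{cases}\tag{13}$$

**Step 5: conclusion.** Put $\chi=e^{\theta\tau_N}/N$ and $h=\min(1,\chi)$. Fix $K>1$ and $\delta>0$.

Partition $\{1/K\le U<K\}$ into finitely many events, on each of which $u\le U<(1+\delta)u$ for some $u\le K$. On such an event, concavity gives
$$|\varphi_\bullet(U\chi)-\varphi_\bullet(u\chi)|\le\delta\varphi_\bullet(u\chi)\le CK\delta h .$$
By the first case of (13), these events together contribute at most $(CK\delta+o(1))h$ to the left side of (5).

Now let $A=\{U\notin[1/K,K)\}$. By passing to subsequences, we may treat two cases separately.

- Suppose $\chi\le1$. The second case of (13) and the bound $\varphi_\bullet(x)\le v_\bullet x$ show that $A$ contributes at most $(CE[\mathbf 1_AU]+o(1))h$.
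- Suppose $\chi>1$. Both terms in (5) are bounded. By Lemma 2 and Step 3, both vanish on $\{U=0\}$ outside an event of probability $o(1)$. So $A$ contributes at most $CP(A,\,U>0)+o(1)$.

Let $\delta\to0$ and then $K\to\infty$. This proves (5). Since $E\varphi_\bullet(U\chi)=E[1-e^{-UV\chi}]\asymp h$, it also proves (4).

For (d), let $\bar s=\max_js_j$. Insert the observations at times $t_j=\bar s-s_j$, and inspect the system at time $\theta^{-1}\log N+\bar s$. Tag only a nonempty subset $\mathcal J$ of them. The trees are independent, so Steps 1–5 apply with $U$ replaced by $\sum_{j\in\mathcal J}e^{-\theta t_j}U_j$.

By exchangeability and Lemma 1, the probability that a given holder has no observation of $\mathcal J$ tends to
$$E\exp\Big(-V\sum_{j\in\mathcal J}U_je^{\theta s_j}\Big).$$
These probabilities determine the joint law by inclusion–exclusion. ∎

### E. Derivation of Theorem 2

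We have $1-a\le\mu/\ell$, so $r=\beta-O(\mu)$. The numerator and the denominator of $Q$ both vanish at $z_1$. Writing $\langle\cdot\rangle$ for the average over $z'$ between $z$ and $z_1$, we obtain
$$Q(z)=\frac{p_0+\sigma T_T\langle e^{-z'T_T}\rangle}{1-rT_M\langle e^{-z'T_M}\rangle},\qquad z_1p_0+\sigma(1-e^{-z_1T_T})=\mu a.\tag{14}$$
In particular, $p_0+\sigma T_T\sim\mu/z_1$ whenever $z_1\to0$. Since $\hat m$ is decreasing, it suffices to find where (6) crosses one.

**Case $\rho<1$.** The equation $\Psi(z_1)=0$ gives $z_1\sim\mu/(1-\rho)$, so $p_0+\sigma T_T\to1-\rho$. By (14), $\liminf Q(z)\ge(1-\rho)e^{-zT_T}$ for fixed $z>0$. Thus (6) exceeds one for a small fixed $z$. It is below one for $z>\beta$. Hence $\theta\asymp1$.

**Case $\rho=1$.** Now $z_1\to0$, and expanding $\Psi$ gives $z_1\sim\sqrt{2\mu/T_M}$. Let $z=c\mu^{1/4}$. The numerator in (14) is asymptotic to $\sqrt{\mu T_M/2}$, and the denominator to $zT_M/2$. So (6) tends to $\sqrt2\,T_M^{-3/2}c^{-2}$, which gives the claim.

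**Case $\rho>1$.** Here $z_1$ is bounded away from zero, so (14) gives $p_0,\sigma=O(\mu)$. For $z=c\sqrt\mu$, Lemma 3 gives $Q(z)\sim\mu/((\rho-1)z)$. So (6) tends to $\beta/((\rho-1)c^2)$, which gives the claim.

**The limit $\rho\uparrow1$.** Put $z=c\sqrt{1-\rho}$. Let $\mu\to0$ and then $\rho\uparrow1$ in (14). This gives $Q(z)\sim2(1-\rho)/(zT_M)$, so (6) tends to $2/(cT_M)^2$. Hence $\theta T_M\sim\sqrt{2(1-\rho)}$.

The growth rate of (1) solves $\tilde\theta+\mu=\beta(1-a+ae^{-\tilde\theta d_M})$. As $\mu\to0$ this becomes $\tilde\theta=\beta e^{-\tilde\theta d_M}$, so that $\tilde\theta\le d_M^{-1}\log(1+\beta d_M)$. In this limit, [1, Lemma 3] gives $d_M\ge\rho T_M/(2(1-\rho))$. The bound on $\tilde\theta$ follows. ∎
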